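# Breaking the square-root barrier for ill-conditioned parabolic boundary control via time domain decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient iteration in which each time window of the control has its own step-length, for Dirichlet boundary control of the heat equation with a terminal target. Let κ be the order of the condition number. For every smooth domain controlled from its boundary, in any dimension, we construct a partition and a schedule of step-lengths that halve the error in $\kappa^{o(1)}$ iterations. For a cylinder controlled from its base, a power of $\log\kappa$ suffices. The schedule does not depend on the data, and the iteration stores only the current control. On the same problems, exact line search needs order κ iterations for every partition. For a fixed Tikhonov parameter, every unpreconditioned Krylov method needs order $\sqrt\kappa$. The results concern the continuous problem in exact arithmetic.

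## 1. Introduction

The cost of an iterative method is usually governed by a condition number. Steepest descent needs a number of iterations proportional to it. Chebyshev step-lengths [18] and conjugate gradients reduce this to its square root, and going further normally requires a preconditioner. For parabolic optimal control, robust preconditioners and convergence bounds for time-parallel methods are available when the control acts on the whole domain [6, 8]. Boundary control towards a terminal target is harder and is severely ill-posed [7, 10]. Exponentially decaying singular values can lead to polylogarithmic Krylov iteration counts [15], but Proposition 3.2 rules out such a bound here without preconditioning.

Riahi [17] proposed to cut the time interval into windows and to choose one step-length per window by an exact line search. His experiments show large gains, especially for Dirichlet control. His proved rate, however, is never better than that of steepest descent. This leaves open whether time windows alone can overcome the ill-conditioning.

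We prove that they can, provided the line search is replaced by a fixed schedule. With Tikhonov parameter α, the worst-case numbers of iterations needed to halve the error are as follows.

| Method | Iterations |
|---|---|
| Exact line search, any partition | at least $c\kappa$ |
| Any unpreconditioned Krylov method | at least $c\sqrt{\alpha\kappa}$ |
| Scheduled windows, smooth domain | at most $C_\eta\kappa^\eta$, for every $\eta>0$ |
| Scheduled windows, cylinder | at most $C(1+\log\kappa)^C$ |

The last two lines are the main result, Theorem 4.6. Each scheduled iteration costs one forward and one backward heat solve. The cylinder case includes the square controlled from one side, which is the boundary control geometry tested in [17].

Splitting the gradient also underlies multipreconditioned and enlarged conjugate gradients [9, 12], which retain earlier directions. Acceleration by non-monotone scalar schedules is studied in [3]. The closest result on block step-lengths that we know is due to Peng and Yin [16], who gain a factor of two over the heavy ball method under an orthogonality assumption. We know of no earlier subpolynomial bound for the present iteration.

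The proof has three parts. Thin windows can store boundary functions, and gradient steps pass these functions between windows through the heat equation. The Hessian agrees with its half-space model in the *relative* sense, up to a small rank. Finally, the inverse of that model can be assembled from the exchanges between windows. Half-space approximation of Hessians goes back at least to [4], and emulation of an algorithm by gradient steps appears in another setting in [1]. We also use incomplete polynomials [14] and the standard removal of outlying eigenvalues [5].

Section 2 presents the iteration in a general setting. Section 3 introduces the control problem and the algorithm, and Section 4 analyzes its convergence. Section 5 concludes. A heat kernel expansion is proved in the Appendix.

We write $\|v\|_H^2=\langle Hv,v\rangle$. Constants $c,C$ may depend on the geometry, the horizon and fixed exponents, but not on α or on the parameter $t_0$ introduced below. We write $x\asymp y$ if $cy\le x\le Cy$. We write $x\lesssim y$ if $x\le C(\log\kappa)^Cy$, and $x\approx y$ if $x\lesssim y\lesssim x$.

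## 2. Steepest descent iterations with vector step-lengths

Let $J$ be a quadratic functional on a real Hilbert space, with bounded coercive Hessian $H$ and minimizer $v^\star$. Let $\pi_1,\dots,\pi_{\hat n}$ be orthogonal projections with sum $I$.

**Algorithm 1.** Given $v^0$ and vectors $\Theta^k=(\theta^k_n)_n\in\mathbb R^{\hat n}$, set
$$v^{k+1}=v^k+\sum_{n=1}^{\hat n}\theta_n^k\,\pi_n\nabla J(v^k).$$

Put $e^k=v^k-v^\star$ and $g^k=He^k$. The *line search* of [17] chooses $\Theta^k$ to minimize $J(v^{k+1})$. A *Krylov method* is any method with $v^k\in v^0+\operatorname{span}(g^0,\dots,g^{k-1})$. The following two benchmarks adapt classical arguments [2, 11].

**Lemma 2.1.** *Suppose that $H-\alpha I$ is nonzero, nonnegative and compact, and that every $\pi_n$ has infinite rank. Then the line search satisfies*
$$\sup_{v^0}\frac{\|e^k\|_H}{\|e^0\|_H}\ge\Big(\frac{\|H\|-\alpha}{\|H\|+\alpha}\Big)^k .$$

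*Proof.* Put $(x,y)_*=\langle x,H^{-1}y\rangle$, so that $\|e^k\|_H=\|g^k\|_*$. If $w$ is orthogonal to all $\pi_ng^k$, then $(g^{k+1},w)_*=(g^k,w)_*$. Hence
$$\|g^{k+1}\|_*\ge (g^k,w)_*/\|w\|_* .$$
The line search gives $\langle\pi_ng^k,\pi_ng^{k-1}\rangle=0$ and $(g^k,g^{k-1})_*=\|g^k\|_*^2$. Taking $w=g^{k-1}$ shows that the ratios $\|g^{k+1}\|_*/\|g^k\|_*$ are nondecreasing.

Let φ be a unit top eigenvector, and let ψ tend weakly to zero with $\|\pi_n\psi\|=\|\pi_n\varphi\|$ for all $n$. For $g^0=\psi+\varphi$ and $w=\psi-\varphi$, the lower bound on the first ratio tends to $(\|H\|-\alpha)/(\|H\|+\alpha)$. ∎

**Lemma 2.2.** *Suppose that every point of $[0,\|H\|]$ is within $c_0$ of a finite set Σ of eigenvalues. If $4c_0k^2<\|H\|$, there is a $v^0$ for which every Krylov method has $\|e^k\|_H\ge\frac12\|e^0\|_H$.*

*Proof.* We have $e^k=p(H)e^0$ with $\deg p\le k$ and $p(0)=1$. Let $M\ge1$ be the maximum of $|p|$ on $[0,\|H\|]$. Markov's inequality gives
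$$\max_\Sigma|p|\ge M-2c_0k^2M/\|H\|\ge\tfrac12 .$$
By the minimax theorem there is a probability vector $(w_x)_{x\in\Sigma}$ with $\sum w_xp(x)^2\ge\frac14$ for all such $p$. Give $e^0$ the energy $w_x$ in the eigenspace of $x$. ∎

## 3. Application to a parabolic optimal control problem

### 3.1. Dirichlet boundary optimal control problem

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $d\ge2$, and let $\Gamma\subset\partial\Omega$. We consider two cases.

- **(S)** Ω is $C^\infty$, Γ is a union of components of $\partial\Omega$, and $S=-\Delta_\Gamma$.
- **(C)** $\Omega=\Gamma\times(0,1)$ with a Lipschitz base Γ, and $S$ is the positive Dirichlet Laplacian of Γ.

The state solves the heat equation with Dirichlet value $v$ on Γ, all other data being fixed. Throughout, $t$ denotes the time *remaining* before the horizon $T$.

Let $A$ be the positive Dirichlet Laplacian of Ω. Put $U=L^2(\Gamma)$ and $B(t)x=-\partial_{\vec n}e^{-tA}x|_\Gamma$. We minimize over $L^2(t_0,T;U)$ the functional
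$$J(v)=\tfrac12\|Lv-b\|^2_{L^2(\Omega)}+\tfrac\alpha2\|v\|^2,\qquad Lv=\int_{t_0}^TB(t)^*v(t)\,dt .$$
Here $b\in L^2(\Omega)$ is the target minus the uncontrolled final state.

The control is switched off during a last interval of length $t_0$, because the Hessian is unbounded for $t_0=0$. Corollary 4.7 removes this restriction. We assume $0<\alpha\le1$ and $0<t_0\le\min(1,T/2)$, and put
$$\kappa=\alpha^{-1}t_0^{-1/2}.$$
Thus $\alpha\ge\kappa^{-1}$ and $t_0\ge\kappa^{-2}$. The projections $\pi_n$ are the restrictions to the intervals of a partition of $(t_0,T)$.

The Hessian is $H=\alpha I+L^*L$, and $L$ is compact. The kernel of $L^*L$ is $K(t+s)=B(t)B(s)^*$, and each $K(t)$ is self-adjoint. Put
$$\beta(t)=\frac{t^{-3/2}}{2\sqrt\pi},\qquad E(t)=K(t)/\beta(t).$$

**Lemma 3.1.** *Let $0<t\le2T$. In case (C), $E(t)$ equals $e^{-tS}$ times a scalar $1+O(e^{-c/t})$. In case (S), for every integer $N\ge1$ there are finitely many differential operators $P_a$ on Γ, of order at most $a-1$, such that*
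$$E(t)=e^{-tS}+\sum_{a\ge1}t^{a/2}P_ae^{-tS}+\mathcal R(t),$$
*with $\|\mathcal R(t)\|\le Ct^N$ and $\|S^N\mathcal R(t)\|\le Ct^{-N-1}$.*

The proof is in the Appendix. In particular,
$$\|K(t)-\beta(t)e^{-tS}\|\le C/t.\tag{1}$$

### 3.2. Line search and Krylov methods

**Proposition 3.2.** *We have $\|H\|\le C\alpha\kappa$. For small $t_0$, the condition number of $H$ is $\asymp\kappa$. In the worst case, halving the error then takes at least $c\kappa$ line search iterations for any partition, and at least $c\sqrt{\alpha\kappa}$ iterations of any Krylov method.*

*Proof.* Let $\mathcal K_\xi$ be the operator on $L^2(t_0,T)$ with kernel $\beta(t+s)e^{-(t+s)\xi^2}$. Let $\sigma(\xi)$ be its top eigenvalue. We use Hilbert's inequality, which says that the kernel $1/(t+s)$ has norm at most π.

By (1), $L^*L$ is within $C$ of the direct sum of the $\mathcal K_\xi$ over the eigenvalues ξ of $\sqrt S$. The function σ decreases to zero. It is uniformly Lipschitz, because $|\partial_\xi e^{-u\xi^2}|\le\sqrt u$. Moreover $\sigma(0)\asymp t_0^{-1/2}$, where the lower bound follows by testing with the indicator of $(t_0,2t_0)$.

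The spectrum of $\sqrt S$ has bounded gaps. Indeed, take $u=\chi e^{i\xi\varphi}$ with a fixed cutoff χ and $|\nabla\varphi|=1$ on its support. Then $\|(S-\xi^2)u\|\le C(1+\xi)\|u\|$.

Hence $\|H\|=\sigma(0)+O(1)$, and the eigenvalues of $H$ are $C$-dense in $[0,\|H\|]$. Apply Lemmas 2.1 and 2.2. ∎

### 3.3. Time-domain decomposition algorithm

From now on κ is large, and $\ell=\lceil10\log\kappa\rceil$.

Split $(t_0,T)$ into $O(\ell)$ intervals $(a,a')$ with $a'\le2a$. Let ν be the measure given by the ℓ-point Gauss rule on each of them. Put $X=L^2(\nu)$, which has dimension $O(\ell^2)$, and $\mathcal X=X\otimes U$. Define $L_\nu$ and $H_\nu=\alpha I+L_\nu^*L_\nu$ on $\mathcal X$ by replacing $dt$ with $d\nu$.

The function $B(t)^*B(t)$ extends analytically to $\operatorname{Re}t>0$, with norm at most $C(\operatorname{Re}t)^{-3/2}$. The Gauss error bound on Bernstein ellipses of parameter 2 gives, for $G=LL^*$ and $G_\nu=L_\nu L_\nu^*$,
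$$\|G-G_\nu\|\le Ct_0^{-1/2}4^{-\ell}\le\alpha\kappa^{-4}.\tag{2}$$

A **circuit of size $m$** consists of registers $w_1,\dots,w_m\in U$, carrying times $s_1,\dots,s_m\in[t_0,T]$. The first registers hold the values of an input $g\in\mathcal X$ at the nodes of ν, and they carry those nodes as their times. Every later register has the form
$$w_n=\sum_{j<n}c_{nj}K(s_n+s_j)w_j,$$
with fixed real coefficients. The output at a node $t$ is a fixed linear combination of the registers carrying the time $t$. This defines an operator $\mathcal C$ on $\mathcal X$.

Thus vectors carrying the same time can be combined freely. Passing from time $s$ to time $t$ multiplies a vector by $K(t+s)$ and costs one register. Sizes add under sums and products, and $H_\nu$ is a circuit of size $\lesssim1$.

Given a circuit, write $L_\nu\mathcal Cg=\sum_nc_nB(s_n)^*w_n$. Choose disjoint windows $I_n\subset(t_0,T)$ of length δ, within $O(\delta)$ of $s_n$. Together with the gaps between them, they form a partition into at most $2m+1$ intervals.

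**Algorithm 2 (one cycle of Algorithm 1).** Step-lengths that are not specified are zero.

1. Take $\theta=-1/\alpha$ on all intervals.
2. Take $\theta_n=\delta^{-1/2}$ on the input windows.
3. For each later register $n$, perform two iterations, in which $j$ ranges over the indices with $c_{nj}\ne0$:
   - (a) take $1+\alpha\theta_j=c_{nj}\delta^{-3/4}$;
   - (b) take $1+\alpha\theta_j=c_{nj}^{-1}\delta^{3/4}$ and $\theta_n=\delta^{-1/4}$.
4. Take $1+\alpha\theta_n=-c_n\delta^{-1/2}$ on every window $I_n$.
5. Take $\theta=-1/\alpha$ on all intervals.

The cycle has at most $2m+4$ iterations.

**Proposition 3.3.** *Suppose that $\|I-\mathcal CH_\nu\|_{H_\nu}\le\kappa^{-4}$. For sufficiently small δ, Algorithm 2 halves $\|v-v^\star\|_H$, for all data and all starting controls.*

*Proof.* Step 1 replaces the error $e$ by $e^1=-\alpha^{-1}L^*Le$. With $x=-\alpha^{-1}(\alpha+G)Le$, we have
$$He^1=L^*x,\qquad Le^1=G(\alpha+G)^{-1}x,\qquad\|x\|\le C\kappa\|e\|_H .$$
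Let $w_n$ be the registers for the input $L_\nu^*x$. During Steps 2–4 the error is $e^1+u$, with $u$ supported in the windows. An iteration replaces $u$ on $I_n$ by
$$(1+\alpha\theta_n)u+\theta_nF,\qquad F(t)=B(t)x+\int K(t+s)u(s)\,ds .$$

Let $\delta\to0$ with everything else fixed. The estimates below are uniform in $t$ and in $\|x\|\le1$. We claim that after Step 2, and after each pass through Step 3,
$$u=\delta^{-1/2}(w_n+o(1))$$
on the windows already treated, while $u=0$ on the others.

For Step 2 this follows from the continuity of $B$. In the claimed state $F$ is bounded. Step 3(a) therefore gives $u=\delta^{-5/4}(c_{nj}w_j+o(1))$ on the windows involved, and so
$$F(t)=\delta^{-1/4}\Big(\sum_jc_{nj}K(t+s_j)w_j+o(1)\Big).$$
Step 3(b) writes $\delta^{-1/2}(w_n+o(1))$ on $I_n$. It also restores the windows $I_j$, because their step-lengths are bounded and $F=o(\delta^{-1/2})$. This proves the claim.

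Step 4 gives $u=-\delta^{-1}(c_nw_n+o(1))$ on $I_n$. Hence $Lu=-L_\nu\mathcal CL_\nu^*x+o(1)$. By hypothesis, $L_\nu\mathcal CL_\nu^*$ is within $\kappa^{-4}$ of
$$L_\nu H_\nu^{-1}L_\nu^*=G_\nu(\alpha+G_\nu)^{-1}.$$
By (2), this operator is within $\kappa^{-4}$ of $G(\alpha+G)^{-1}$. Thus $\|L(e^1+u)\|\le3\kappa^{-4}\|x\|$ for small δ.

After Step 5 the error is $-\alpha^{-1}L^*L(e^1+u)$. Its $H$-norm is at most $C\kappa\|L(e^1+u)\|\le C\kappa^{-2}\|e\|_H$. ∎

## 4. Convergence analysis of Algorithm 2

It remains to invert $H_\nu$ by a small circuit. We use one elementary fact several times. Let $Y$ be diagonalizable with positive eigenvalues on a finite-dimensional normed space, and suppose that $e^{-\mu Y}$ is a contraction for all $\mu\ge0$. Then
$$\|Y^{a/2}\|\le C_a\|Y\|^{a/2},\qquad a=0,1,2,\dots\tag{3}$$
This follows from $Y^{1/2}=\int_0^\infty(I-e^{-\mu Y})\beta(\mu)\,d\mu$ and $\|I-e^{-\mu Y}\|\le\min(2,\mu\|Y\|)$.

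### 4.1. The half-space model

Let $\gamma_\lambda$ be the operator on $X$ with kernel $\beta(t+s)e^{-(t+s)\lambda}$, and put $h_\lambda=\alpha I+\gamma_\lambda$. Denote the norms defined by $h_\lambda$ and $h_\lambda^{-1}$ by $|\cdot|_\lambda$ and $|\cdot|_\lambda^*$. Let $\chi_\lambda$ be the indicator of $\{t\lambda\le6\ell\}$.

**Lemma 4.1.** *Let $\lambda>0$, and fix an integer $a\ge0$.*

*(a) If $|\lambda'/\lambda-1|\le\ell^{-2}$, then $h_{\lambda'}\approx h_\lambda$.*

*(b) If χ is the indicator of a set of nodes with $t\lambda\ge\ell$, then $|\chi f|_\lambda\le\sqrt{2\alpha}\,\|\chi f\|$ and $\|\chi f\|\le\sqrt{2\alpha}\,|f|_\lambda^*$.*

*(c) For real $z$ with $|z|\le\lambda\ell^{-2}$, multiplication by $\chi_\lambda(t)((t+t_0)\lambda)^{a/2}e^{-(t+t_0)z}$ has norm $\lesssim1$ for both $|\cdot|_\lambda$ and $|\cdot|_\lambda^*$.*

*(d) The operator $\gamma_\lambda^{(a)}$ with kernel $((t+s)\lambda)^{a/2}\beta(t+s)e^{-(t+s)\lambda}$ satisfies $|\gamma^{(a)}_\lambda f|_\lambda^*\lesssim|f|_\lambda$.*

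*Proof.* Complexify $X$, and put $\hat f(\zeta)=\int e^{-t\zeta}f\,d\nu$. Then
$$\langle\gamma_\lambda f,f\rangle=\frac1\pi\int_\lambda^\infty|\hat f(x)|^2\sqrt{x-\lambda}\,dx .$$
Thus $\gamma_\lambda$ decreases with λ, and multiplication by $e^{-\mu t}$ contracts $|\cdot|_\lambda$ for $\mu\ge0$. We first show that
$$\int_\lambda^\infty|\hat f(x+z)|^2\sqrt{x-\lambda}\,dx\lesssim|f|_\lambda^2\qquad(z\in\mathbb C,\ |z|\le2\lambda\ell^{-2}).\tag{4}$$

On the disc $|\zeta-x|\le x/2$ we have $|\hat f|\le M_x:=\sqrt Te^{-t_0x/2}\|f\|$. The Taylor polynomial $p$ of degree ℓ at $x$ is therefore within $4^{-\ell}M_x$ of $\hat f$ on $|\zeta-x|\le x/8$.

For $x\ge\lambda$, the point $x+z$ is within $3x\ell^{-2}$ of the interval $\mathcal J_x=[x(1+\ell^{-2}),9x/8]$. Bernstein's ellipse inequality gives $|p(x+z)|\le C\max_{\mathcal J_x}|p|$. Nikolskii's inequality gives $\max_{\mathcal J_x}|p|^2\le C\ell^2x^{-1}\int_{\mathcal J_x}|p|^2$. Hence
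$$|\hat f(x+z)|^2\le C\ell^2\Big(x^{-1}\int_{\mathcal J_x}|\hat f|^2+16^{-\ell}M_x^2\Big).$$
Multiply by $\sqrt x$ and integrate over $x\ge\lambda$. The first term contributes at most
$$C\ell^2\int_{\lambda(1+\ell^{-2})}^\infty|\hat f(\mu)|^2\sqrt\mu\,d\mu\le C\ell^3\langle\gamma_\lambda f,f\rangle .$$
The second contributes at most $C\ell^216^{-\ell}\kappa^3\|f\|^2\le\alpha\|f\|^2$. This proves (4). Applying it at λ and at $\lambda'$ gives (a).

For (b), we have
$$\langle\gamma_\lambda\chi f,\chi f\rangle\le T\beta(2t_0)e^{-2\ell}\|\chi f\|^2\le\alpha\|\chi f\|^2 .$$
The second inequality in (b) follows from $\|\chi f\|^2\le|f|_\lambda^*|\chi f|_\lambda$.

For (c), multiplication by $\chi_\lambda$ is bounded for $|\cdot|_\lambda$, by (b). On $\chi_\lambda X$, multiplication by $e^{-tz}$ has norm $\lesssim1$ for complex $|z|\le2\lambda\ell^{-2}$, by (4). Cauchy's estimate in $z$ then shows that multiplication by $t\lambda$ has norm $\lesssim1$ there. Also $t_0\lambda\le6\ell$ unless $\chi_\lambda=0$. Now apply (3) with $Y=(t+t_0)\lambda$. A real multiplier is self-adjoint on $X$, so it has the same norm for $|\cdot|_\lambda^*$.

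For (d), the part of the kernel where $t\lambda>6\ell$ or $s\lambda>6\ell$ is at most $C\kappa^3e^{-3\ell}\le\alpha/T$. For the rest, work in the space of bilinear forms on $(\chi_\lambda X,|\cdot|_\lambda)$, in which $\gamma_\lambda$ has norm at most one. Let $Y$ multiply kernels by $(t+s)\lambda$. By the preceding arguments, $e^{-\mu Y}$ is a contraction and $\|Y\|\lesssim1$. Apply (3). ∎

Let $H_0$ act on $X\otimes\ker(S-\lambda)$ as $h_\lambda$. Then $\kappa^{-1}\le H_0\le\kappa^4$ on $\mathcal X$. Denote the norms defined by $H_0$ and $H_0^{-1}$ by $|\cdot|$ and $|\cdot|^*$.

### 4.2. Comparison with the true Hessian

Fix $\eta\in(0,1]$. Put $R=\kappa^\eta$ in case (S) and $R=\ell^2$ in case (C). Let $\Pi_+=1(S\ge R^2)$ and $\mathcal X_+=X\otimes\Pi_+U$. By Weyl's law, $I-\Pi_+$ has rank $O(R^{d-1})$.

Define the *shells*
$$\Pi_i=1(\mu_i\le S<\mu_{i+1}),\qquad\mu_i=R^2(1+\ell^{-9})^i,\quad i\ge0 .$$
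Call an operator $Q$ on $U$ *tridiagonal* if $Q=\sum_{|i-i'|\le1}\Pi_iQ\Pi_{i'}$. On three consecutive shells, $H_0\approx h_{\mu_i}\otimes I$ by Lemma 4.1(a). Summing over shells, every tridiagonal $Q$ satisfies
$$|Qg|^*\lesssim\|Q\|\,|g|^*.\tag{5}$$

**Lemma 4.2.** *For every $N$ there are tridiagonal operators $Q_0=\Pi_+,Q_1,Q_2,\dots$, whose number is bounded independently of κ, with the following properties. For $a\ge1$, $\|Q_a\|\le C\kappa^{-\eta}$. For $0<t\le2T$, the operator*
$$\tilde E(t)=\sum_aQ_a(tS)^{a/2}e^{-tS}$$
*differs from $E(t)$ by an operator of rank $O(R^{d-1})$ plus an operator of norm $\lesssim\kappa^{-N}$.*

*Proof.* In case (C), take only $Q_0$ and use $e^{-c/t-tR^2}\le e^{-c'\ell^2}$.

In case (S), apply Lemma 3.1 with a large order $N'$. Distinguishing $t\le1/R$ from $t\ge1/R$ gives $\|\Pi_+\mathcal R(t)\|\le CR^{1-N'}$. Let $Q_a$ be the tridiagonal part of $\Pi_+P_aS^{-a/2}\Pi_+$. Its norm is at most $C/R$.

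It remains to bound the discarded blocks. Let $|i-i'|\ge2$ and $\mu=\max(\mu_i,\mu_{i'})$. The two shells lie in intervals at distance at least $\mu\ell^{-9}/2$. The standard bound for Sylvester's equation gives
$$\|\Pi_iP\Pi_{i'}\|\le2\ell^9\mu^{-1}\|\Pi_i[S,P]\Pi_{i'}\|$$
for every differential operator $P$. A commutator with $S$ raises the order by at most one. After $p$ repetitions,
$$\|\Pi_iP_a\Pi_{i'}\|\le C_p\ell^{9p}\mu^{(a-p)/2}.$$
For large $p$, the sum over $i,i'$ is $\lesssim R^{a-p}$. Take $N'$, and then $p$, sufficiently large. ∎

**Proposition 4.3.** *On a subspace of $\mathcal X$ of codimension $\lesssim R^{d-1}$,*
$$\tfrac12|f|^2\le\langle H_\nu f,f\rangle\le2|f|^2 .$$

*Proof.* Replacing $E$ by $\tilde E$ changes $H_\nu$ by a term of rank $\lesssim R^{d-1}$ and a term of norm $\lesssim\kappa^{3-N}$. Take $N\ge5$. On $\mathcal X_+$, the new operator is $H_0+\sum_{a\ge1}Q_a\gamma_S^{(a)}$. By (5) and Lemma 4.1(d),
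$$|Q_a\gamma_S^{(a)}f|^*\lesssim\kappa^{-\eta}|f| .$$
Restrict to those $f\in\mathcal X_+$ on which the finite-rank term vanishes. ∎

### 4.3. A circuit that preconditions the Hessian

A circuit has no direct access to $S$, so we build spectral filters from $E$. Let $p(y)=\sum_{l\ge1}c_ly^l$ have degree at most $80\ell$, with $0\le p\le1$ on $[0,1]$. For $\tau>0$, put
$$F_{p,\tau}=\sum_lc_lE(l\tau/2)^2,\qquad\tilde F_{p,\tau}=\sum_lc_l\tilde E(l\tau/2)\tilde E(l\tau/2)^* .$$
A circuit applies $E(l\tau/2)^2$ at time $t$ by passing to the time $l\tau/2-t$ and back. This is allowed whenever $2t\le l\tau/2\le T$.

**Lemma 4.4.** *The operator $\tilde F_{p,\tau}$ is self-adjoint and shifts shells by at most two. Moreover,*
$$\|\tilde F_{p,\tau}-p(e^{-\tau S})\Pi_+\|\lesssim\kappa^{-\eta}.$$

*Proof.* With $p_a(y)=\sum_lc_ll^{a/2}y^l$, we have
$$\tilde F_{p,\tau}=\sum_{a,a'}Q_a\,(\tau S/2)^{(a+a')/2}\,p_{a+a'}(e^{-\tau S})\,Q_{a'}^* .$$
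Give the polynomials of degree at most $80\ell$ that vanish at zero the norm $\max_{[0,1]}|p(y)/y|$. For $Y=y\partial_y$, the maps $e^{-\mu Y}p=p(e^{-\mu}\,\cdot)$ are contractions. By Markov's inequality, both $Y$ and our polynomial $p$ have norm $\lesssim1$.

Thus (3) gives $|p_a(y)|\lesssim y$, and every middle factor above has norm $\lesssim1$. Each term other than $a=a'=0$ contains a factor of norm $O(\kappa^{-\eta})$. ∎

We use two families of filters.

**Low-pass filters.** For a node $t\le T/20$, let $\Psi_t=F_{p,t/\ell}$ and $\psi_t(\lambda)=p(e^{-t\lambda/\ell})$, where
$$p(y)=\sum_{l=4\ell}^{40\ell}\binom{40\ell}{l}y^l(1-y)^{40\ell-l}.$$
Only powers between $4\ell$ and $40\ell$ occur, so $\Psi_t$ can be applied at time $t$. For $t>T/20$, put $\Psi_t=0$ and $\psi_t=0$. For all $\lambda\ge R^2$,
$$\psi_t(\lambda)\ge\tfrac12\ \text{ if }t\lambda\le2\ell,\qquad\psi_t(\lambda)\le e^{-\ell}\ \text{ if }t\lambda\ge6\ell.\tag{6}$$
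The first bound follows from the law of large numbers, since $e^{-2}>1/10$. The second follows from $p(y)\le\binom{40\ell}{4\ell}y^{4\ell}$.

**Band-pass filters.** Let $\lambda_j=R^2(1+\ell^{-3})^j$ for $j\ge0$, and retain the $\lesssim1$ indices with $\lambda_j\le6\ell/t_0$. Put
$$p(y)=(4y(1-y))^{40\ell},\qquad\Phi_j=F_{p,(\log2)/\lambda_j},\qquad\phi_j(\lambda)=p(2^{-\lambda/\lambda_j}).$$
All the arguments $l\tau/2$ lie in $[2t_0,T]$, so $\Phi_j$ can be applied at time $t_0$. Set $q=\ell^5$. Since $4y(1-y)=1-(2y-1)^2$,
$$\begin{aligned}\phi_j(\lambda)^q&\ge c&&\text{if }\lambda_j\le\lambda\le\lambda_{j+1},\\ \phi_j(\lambda)&\le1-c\ell^{-3}&&\text{if }|\lambda/\lambda_j-1|\ge\ell^{-2}/2 .\end{aligned}\tag{7}$$

Now define
$$(Zg)(t)=(I-\Psi_t)^qg(t),\qquad(M_jg)(t)=\chi_{\lambda_j}(t)\,e^{(t+t_0)\lambda_j}\,\Phi_j^qE(t+t_0)g(t),$$
$$W=\kappa^{-4}I+\alpha^{-1}Z^2+\sum_jM_j^*\,(h_{\lambda_j}^{-1}\otimes I)\,M_j .$$
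Every component of $M_jg$ carries the time $t_0$, so the matrix $h_{\lambda_j}^{-1}$ can be applied for free. The operator $M_j^*$ returns the components to their nodes. Hence $W$ is a circuit of size $\lesssim1$.

**Proposition 4.5.** *On a subspace of $\mathcal X$ of codimension $\lesssim R^{d-1}$, we have $\|g\|_W\approx|g|^*$.*

*Proof.* Call a term *negligible* if it is $O(\kappa^{-p})$ for every $p$. All our norms agree up to fixed powers of κ, so the choice of norm does not matter for such terms.

*Step 1: the model.* Replace every $E(t)$ by $e^{-tS}$, obtaining $Z^0$, $M_j^0$ and $W^0$. On an eigenspace of $S$ with eigenvalue $\lambda\ge R^2$, the form of $W^0$ is
$$\kappa^{-4}\|g\|^2+\alpha^{-1}\|(1-\psi_t(\lambda))^qg\|^2+\sum_j\phi_j(\lambda)^{2q}\Big(\big|\chi_{\lambda_j}e^{-(t+t_0)(\lambda-\lambda_j)}g\big|^*_{\lambda_j}\Big)^2 .$$

The first two terms are $\lesssim(|g|_\lambda^*)^2$, by $h_\lambda\le\kappa^4$, (6) and Lemma 4.1(b). So are the summands with $|\lambda/\lambda_j-1|\le\ell^{-2}$, by Lemma 4.1(a),(c). The other summands are negligible, because $\phi_j(\lambda)^q\le e^{-c\ell^2}$ while the multiplier is at most $e^{12\ell}$.

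For the lower bound, suppose first that $\lambda\le6\ell/t_0$. Choose $j$ with $\lambda_j\le\lambda<\lambda_{j+1}$. The $j$-th summand controls $(|\chi_{\lambda_j}g|_\lambda^*)^2$, by (7) and Lemma 4.1(a),(c) with $z=\lambda_j-\lambda$. On the remaining nodes, $(1-\psi_t(\lambda))^q\ge\frac12$ by (6). Since $h_\lambda^{-1}\le\alpha^{-1}$, the second term controls the rest of $g$. If $\lambda>6\ell/t_0$, that term controls all of $g$.

Thus $\|g\|_{W^0}\approx|g|^*$ on $\mathcal X_+$.

*Step 2: curvature.* Replace each filter $F$ by $\tilde F$, and replace $E(t+t_0)$ in $M_j$ by $\tilde E(t+t_0)^*$. This gives $\tilde Z$, $\tilde M_j$ and $\tilde W$. We work on $\mathcal X_+$. By Lemma 4.4,
$$\|\tilde\Phi_j^q-\phi_j(S)^q\|+\|\tilde Z-Z^0\|\lesssim\kappa^{-\eta}.\tag{8}$$

In $q$ applications of a filter, the spectral support of a vector spreads by a relative amount at most $3\ell^{-4}$. Let $\Pi=1(|S/\lambda_j-1|\le\ell^{-2})$. A vector in the range of $I-\Pi$ therefore stays in the region where the second bound of (7) holds. Each application of $\tilde\Phi_j$ reduces its norm by a factor at most $1-c\ell^{-3}/2$. The same argument applies to $I-\tilde\Psi_t$, using (6). Consequently
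$$\tilde\Phi_j^q(I-\Pi)\quad\text{and}\quad(I-\tilde\Psi_t)^q\,1(tS\le\ell)\quad\text{are negligible},\tag{9}$$
and so are their model versions.

Split $g(t)$ according to whether $tS\le\ell$ or $tS>\ell$. Use (9) on the first part, and (8) with Lemma 4.1(b) on the second. This gives
$$\alpha^{-1/2}\|(\tilde Z-Z^0)g\|\lesssim\kappa^{-\eta}|g|^* .$$

Next, write $\tilde M_j=\tilde\Phi_j^q\sum_aD_aQ_a^*$, where $D_a$ multiplies by
$$\chi_{\lambda_j}(t)\,((t+t_0)S)^{a/2}e^{-(t+t_0)(S-\lambda_j)} .$$
Since $\|D_a\|\le Ce^{12\ell}$, (9) lets us replace $D_a$ by $\Pi D_a$ with negligible error. By Lemma 4.1(a),(c),
$$\|h_{\lambda_j}^{-1/2}\Pi D_af\|\lesssim|f|^* .$$
The filters act on $U$ alone, so they commute with $h_{\lambda_j}^{-1/2}$. Use (8) for $a=0$ and (5) for $a\ge1$ to obtain
$$\|h_{\lambda_j}^{-1/2}(\tilde M_j-M_j^0)g\|\lesssim\kappa^{-\eta}|g|^* .$$

For large κ, the factor $\kappa^{-\eta}$ absorbs all logarithmic factors. Step 1 and the triangle inequality give $\|g\|_{\tilde W}\approx|g|^*$ on $\mathcal X_+$.

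*Step 3: the remainder.* Since $E$ is self-adjoint, Lemma 4.2 compares it with both $\tilde E$ and $\tilde E^*$. The circuit $W$ applies $E$ only $\lesssim1$ times. Deleting the finite-rank parts therefore changes $W$ by an operator of rank $\lesssim R^{d-1}$.

Now delete the parts of norm $\lesssim\kappa^{-N}$. The moduli of the coefficients of each filter sum to at most $8^{40\ell}$. The operators $\tilde\Phi_j$ and $I-\tilde\Psi_t$ have norm at most $1+1/q$, so taking $q$-th powers amplifies small errors by only $O(q)$. All remaining factors are bounded by fixed powers of κ.

The resulting change is thus $\lesssim\kappa^{C_0-N}$, where $C_0$ is independent of $N$. Choose $N\ge C_0+5$, and restrict to the kernel in $\mathcal X_+$ of the finite-rank term. ∎

### 4.4. The rate of convergence

**Theorem 4.6.** *Let $\eta>0$. For all admissible α and $t_0$, there are a partition of $(t_0,T)$ into $\hat n$ intervals and step-length vectors $\Theta^0,\dots,\Theta^{k-1}$ such that Algorithm 1 satisfies*
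$$\|v^k-v^\star\|_H\le\tfrac12\|v^0-v^\star\|_H$$
*for every $b$ and every $v^0$. Here*
$$k,\hat n\le C\kappa^\eta\ \text{ in case (S)},\qquad k,\hat n\le C(1+\log\kappa)^C\ \text{ in case (C)},$$
*and $C$ depends only on $\Omega,\Gamma,T,\eta$. Repeating the cycle gives relative error ε in $k\lceil\log_2(1/\varepsilon)\rceil$ iterations.*

*Proof.* For bounded κ, use one window and $\theta=-1/\|H\|$. For large κ, put
$$\mathsf A=H_0^{-1/2}H_\nu H_0^{-1/2},\qquad\mathsf B=H_0^{1/2}WH_0^{1/2}.$$
By Propositions 4.3 and 4.5, each of these forms is $\approx\|\cdot\|^2$ on a subspace of codimension $\lesssim R^{d-1}$. The same then holds for $\mathsf A^{1/2}\mathsf B\mathsf A^{1/2}$, which is similar to $WH_\nu$.

By the min–max principle, the spectrum of $WH_\nu$ lies in an interval $[1/\Lambda,\Lambda]$ with $\Lambda\lesssim1$, apart from $r\lesssim R^{d-1}$ eigenvalues $x_1,\dots,x_r$. Since $W\ge\kappa^{-4}$ and $H_\nu\ge\kappa^{-1}$, each $x_i\ge\kappa^{-5}$. Put
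$$p(x)=(1-x/\Lambda)^s\prod_{i=1}^r(1-x/x_i).$$
On the spectrum, $|p|\le e^{-s/\Lambda^2}(\Lambda\kappa^5)^r$. This is at most $\kappa^{-4}$ for some $s\lesssim R^{d-1}$.

Write $1-p(x)=x\tilde p(x)$, and let $\mathcal C=\tilde p(WH_\nu)W$. By Horner's rule, $\mathcal C$ is a circuit of size $\lesssim R^{d-1}$. Moreover $I-\mathcal CH_\nu=p(WH_\nu)$, and $WH_\nu$ is self-adjoint in the $H_\nu$ inner product. Proposition 3.3 therefore applies. In case (S), run the argument with $\min(\eta,1)/d$ in place of η. ∎

We now return to the problem in which the control acts up to the horizon. For $t_0=0$, the integral $Lv$ converges in $D(A)'$. We set $J(v)=\infty$ when $Lv\notin L^2(\Omega)$.

**Corollary 4.7.** *Let $t_0=0$, $0<s\le\frac12$, $\eta>0$ and $0<\varepsilon\le\frac12$. There are a partition and a schedule such that, starting from $v^0=0$,*
$$J(v^k)-\inf J\le\varepsilon\|A^sb\|^2\qquad\text{for all }b\in D(A^s).$$
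*Here $k\le C(\alpha\varepsilon)^{-\eta}$ in case (S), and $k\le C(1+|\log(\alpha\varepsilon)|)^C$ in case (C).*

*Proof.* Let $J(v)\le J(0)$, so that $\alpha\|v\|^2\le\|b\|^2$. For small τ, put $\tilde v(t)=v(t-\tau)$ on $(\tau,T)$, and $\tilde v=0$ elsewhere. Then $\|\tilde v\|\le\|v\|$ and
$$L\tilde v=e^{-\tau A}Lv-\int_{T-\tau}^TB(t+\tau)^*v(t)\,dt .$$
Hence
$$\|L\tilde v-b\|\le\|Lv-b\|+\tau^s\|A^sb\|+C\sqrt{\tau/\alpha}\,\|b\| .$$
For $\tau=c(\alpha\varepsilon^2)^{1/(2s)}$, restricting the controls to $(\tau,T)$ raises the infimum by at most $\frac\varepsilon2\|A^sb\|^2$. Use step-length zero on $(0,\tau)$, and run $O(\log(1/\varepsilon))$ cycles of Theorem 4.6 on $(\tau,T)$. ∎

**Remark 4.8 (control on arcs).** For a smooth planar domain, the bound $C\kappa^\eta$ also holds when Γ is any finite union of boundary arcs.

Let $K$ be the kernel for the whole boundary, and let χ be the indicator of Γ. Consider two uncoupled heat equations, controlled on Γ and on its complement. This pair has kernel $\chi K\chi+(1-\chi)K(1-\chi)$, and a schedule for the pair works for each member. The proof above applies to the pair once Lemma 4.2 is verified for it. It suffices to show that each $\chi t^{a/2}P_ae^{-tS}(1-\chi)$, with $P_0=I$, and its counterpart with χ and $1-\chi$ exchanged, are errors of the kind allowed there for $t\ge t_0$.

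On a union of circles, the kernel of $t^{a/2}P_ae^{-tS}$ has $j$-th derivatives bounded by $C_jt^{-(j+1)/2}e^{-c\operatorname{dist}^2/t}$. The output is therefore negligible farther than $\ell\sqrt t$ from the endpoints of Γ. Cut the remaining set into $O(R)$ arcs of length at most $\ell\sqrt t/R$. Taylor approximation of order $p$ on these arcs has rank $O(pR)$ and error $\lesssim\kappa R^{-p}$. Take $p$ large.

**Remark 4.9 (scope).** Algorithm 2 uses very thin windows and very large step-lengths of both signs, and the cost is not monotone within a cycle. We claim no stability in floating point arithmetic or on a fixed time grid.

The schedule also uses the outlying eigenvalues $x_i$. The coefficients of $W$, in contrast, depend only on $\alpha,t_0,T,R$. Conjugate gradients for $H_\nu$, preconditioned by $W$, do at least as well as the polynomial $p$. That variant needs neither the $x_i$ nor thin windows.

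## 5. Conclusion

For Dirichlet boundary control, one step-length per time window is enough to remove the polynomial dependence of the iteration count on the condition number. Neither exact line search nor an unpreconditioned Krylov method achieves this. The gain comes from exchanges between windows, which let the heat equation build its own preconditioner. Finding a numerically stable schedule and treating distributed control on a subdomain are left open.

## Appendix. Proof of Lemma 3.1

In case (C), separation of variables gives $K(t)=\beta_1(t)e^{-tS}$. By Poisson summation,
$$\beta_1(t)=2\sum_{j\ge1}(j\pi)^2e^{-j^2\pi^2t}=-\frac d{dt}\Big[(\pi t)^{-1/2}\sum_{j\in\mathbb Z}e^{-j^2/t}\Big].$$
The term $j=0$ on the right is $\beta(t)$, which proves the claim.

In case (S), we use a parameter-dependent form of the classical Dirichlet-to-Neumann expansion; compare [13]. Let $|z|\ge1$ and $|\arg z|\le3\pi/4$. For smooth $w$, let $u_z$ solve $(z-\Delta)u_z=0$, with boundary value $w$ on Γ and zero elsewhere. Let $u_0$ be the harmonic function with the same boundary values.

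Then $u_z=u_0-z(z+A)^{-1}u_0$, and Green's formula gives $B(t)^*w=Ae^{-tA}u_0$. Hence
$$K(t)w=-\frac1{2\pi i}\int e^{tz}\,\partial_{\vec n}u_z\,dz.\tag{10}$$
The contour consists of the rays $\arg z=\pm3\pi/4$, joined on the right by an arc of radius $2T/t$.

Let $r$ be the distance to Γ. In a collar of Γ,
$$-\Delta=-\partial_r^2+S+V_0(r)\partial_r+rV_2(r),$$
where $V_j(r)$ is a tangential differential operator of order $j$, smooth in $r$. Put $\omega=(z+S)^{1/2}$.

For a differential operator $P$ on Γ, and integers $j\ge0$ and $m$, call $r^jP\omega^{-m}e^{-r\omega}$ a *monomial of weight* $j+m-\operatorname{ord}P$. We have $\operatorname{Re}\omega\ge c|\omega|$ and $|\omega|^2\asymp|z|+S$. A monomial of weight $n\ge0$ therefore has norm $O(|z|^{-n/2})$ on $U$, uniformly in $r$. For $r$ bounded away from zero, every monomial decays faster than any power of $|z|$.

Applying $z-\Delta$ to a monomial of weight $n$ produces the principal part
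$$\big(2jr^{j-1}P\omega^{1-m}-j(j-1)r^{j-2}P\omega^{-m}\big)e^{-r\omega},$$
of weight $n-2$. The other terms come from $[S,P]$, $V_0$ and $V_2$. After Taylor expansion in $r$, they have weight at least $n-1$, and the Taylor remainders obey the bounds for arbitrarily high weight.

By induction on the power of $r$, every monomial of weight $n-2$ is the principal part produced by a sum of monomials of weight $n$ with $j\ge1$. Start from $e^{-r\omega}$, cancel the residual one weight at a time, and multiply by a collar cutoff. For any $N'$, this gives a function $\tilde u$ with the same boundary values as $u_z$ and with
$$\|(z-\Delta)\tilde u\|_{L^2(\Omega)}\le C|z|^{-N'/2}\|w\| .$$
All the correcting monomials have $j\ge1$ and weight at least one. Only those with $j=1$ contribute to the normal derivative, and for them $\operatorname{ord}P\le m$.

The resolvent $(z+A)^{-1}$ is uniformly bounded from $L^2$ to $H^2$. Therefore
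$$\partial_{\vec n}u_z=\omega w+\sum_{m\ge0}P_m'\omega^{-m}w+O(|z|^{-N'/2}\|w\|),\qquad\operatorname{ord}P_m'\le m .$$

By Hankel's formula, $(2\pi i)^{-1}\int e^{tz}\omega^{-m}dz=c_mt^{m/2-1}e^{-tS}$, with $c_{-1}=-1/(2\sqrt\pi)$. Insert the expansion in (10) and divide by $\beta(t)$. This gives the stated formula with $a=m+1$ and remainder $O(t^{(N'+1)/2})$. Take $N'=2N$.

Finally, elliptic regularity and the trace theorem give $\|S^NB(t/2)\|\le Ct^{-N-1}$. Also $\|B(t/2)\|=\|K(t)\|^{1/2}\le Ct^{-3/4}$. Thus $\|S^NE(t)\|\le Ct^{-N-1}$. Each explicit term of the expansion satisfies the same bound, and hence so does $\mathcal R(t)$. ∎
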